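# Variance Stability in Two-Player Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite turn-based games in which a player must keep the mean payoff high and the long-run variance around the mean payoff low. These variance-stability objectives are due to Brázdil, Forejt, Kučera and Novotný, who solved them for one player and one-dimensional rewards. We solve them for two players in every dimension. The problem is in PSPACE. In every fixed dimension it is $\Sigma_2^p$-complete for binary rewards and polynomial for unary rewards. In contrast, Hilbert's tenth problem over $\mathbb Q$ reduces to the existence of a *finite-memory* winning strategy. By the recently announced Diophantine definition of $\mathbb Z$ in $\mathbb Q$, that question is therefore undecidable in some fixed dimension. Finally, if deviations are measured from the running average instead of the mean payoff, the games are undecidable in dimension five.

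## 1 Introduction

Games on finite graphs are the standard model of a controller working against an unpredictable environment. The controller's performance is usually measured by the *mean payoff*, the long-run average of the rewards it collects. An average does not distinguish steady delivery from bursts separated by long gaps.

Brázdil, Forejt, Kučera and Novotný [7] proposed two ways of requiring steadiness. A *window-stability* objective bounds the average reward in windows of a given length. A *variance-stability* objective asks for mean payoff at least $b$ and long-run variance at most $c$. They solved window stability for games. For variance stability they obtained an NP upper bound for graphs with one-dimensional rewards, and showed that infinite memory may be necessary. This leaves two basic questions. Can one decide whether variance stability is enforceable against an adversary? Can one decide whether a finite-state controller enforces it?

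The difficulty is that variance is measured around the mean payoff of the run itself. This centre depends on both players, and no finite prefix determines it. The objective is also not convex, since alternating between two behaviours of variance zero can produce a large variance. Non-convex conditions on long-run averages are undecidable in general [19].

**Our contribution** is as follows.

(A) Variance-stability objectives are solvable for finite games in every dimension (Theorems 5 and 6). We show that a winning controller can force the play into a region where she commits to a fixed centre, which we call an *anchor*. Deciding the winner is in PSPACE. In every fixed dimension it is in $\Sigma_2^p$, and in P if the rewards are unary.

(B) With binary rewards the problem is $\Sigma_2^p$-hard already in dimension one, even without a mean-payoff constraint (Theorem 10). This settles its complexity in every fixed dimension. In unbounded dimension it is also hard for the existential theory of the reals, $\exists\mathbb R$ (Corollary 12). We do not determine the exact class in that case.

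(C) Hilbert's tenth problem over $\mathbb Q$ reduces to the existence of a finite-memory winning strategy. Using the recent preprint [4], we conclude that this question is undecidable in some fixed dimension (Theorem 13). In that dimension, with unary rewards, asking for finite memory turns a polynomial-time problem into an undecidable one.

(D) Centring each prefix at its own average gives the *sample variance*, which agrees with the long-run variance whenever the averages converge. The corresponding games are undecidable in dimension five (Theorem 14). Thus (A) depends on the definition chosen in [7].

**Related work.** Long-run variance in Markov decision processes is studied in [6]. Treating the centre as a parameter is familiar in that setting; see the "pseudo mean" of [22].

Conjunctions of mean-payoff objectives are coNP-complete for games [20]. Chatterjee and Velner [9] solve them by separating hyperplanes, in the spirit of Blackwell [5]. Our treatment of a *single* anchor, namely Lemma 3 and the first half of Lemma 4, adapts their argument. Finite positive Boolean combinations of lower bounds on lim-inf averages are decidable [21], whereas variance stability is a union of continuum many conjunctions. Brenguier and Raskin [8] prove $\Sigma_2^p$-completeness, in unbounded dimension, of finding an enforceable threshold vector in a given polyhedron. There the vector is chosen before the play starts.

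Velner [18] connected finite-memory synthesis with Hilbert's tenth problem over $\mathbb Q$. He also found a fragment of mean-payoff expressions that has this hardness but is decidable for arbitrary strategies. Result (C) shows the same phenomenon for variance bounds alone. The proof of (D) uses the reset, simulate and blame architecture of [19].

## 2 Preliminaries

A *game* is a finite directed graph $(S,E)$ in which every state has a successor, with $S$ partitioned into $S_\Box$ and $S_\Diamond$. The owner of the current state chooses the next one, and the resulting infinite path is a *run*. Strategies are deterministic and may depend on the history. A strategy has *finite memory* if a finite automaton reading the history computes it. A strategy of Player $\Box$ (she) *achieves* an objective in a state if every run from that state consistent with it satisfies the objective. Player $\Diamond$ (he) is never restricted.

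Order, products, squares and limits of vectors are componentwise, and $\langle\cdot,\cdot\rangle$ is the scalar product. For a run $s_0s_1\ldots$ and a function $f$ on $S$, put $\mathrm{avg}_t f=\frac1t\sum_{i<t}f(s_i)$. Given rewards $\varrho:S\to\mathbb N_0^k$, the *mean payoff* and the *long-run variance* are
$$\mathit{mp}=\liminf_{t\to\infty}\mathrm{avg}_t\,\varrho,\qquad \mathit{va}=\limsup_{t\to\infty}\mathrm{avg}_t\,(\varrho-\mathit{mp})^2 .$$
The *variance-stability objective* $(\varrho,b,c)$, where $b,c\in\mathbb Q^k$, requires $\mathit{mp}\ge b$ and $\mathit{va}\le c$. The *variance-stability problem* asks whether Player $\Box$ can achieve it in a given state. We call $k$ the *dimension*, put $n=|S|$, and let $R$ be the maximum of $1$ and all reward components. Numbers are written in binary unless stated otherwise.

A *subgame* is a nonempty set of states each of which has a successor in the set. A *$\odot$-trap* of a subgame $V$ is a subgame $U\subseteq V$ with no edge from $U\cap S_\odot$ to $V\setminus U$. The *$\odot$-attractor* of $X$ in $V$ is the set of states from which Player $\odot$ can force a visit to $X$ in the game restricted to $V$. Its complement in $V$ is empty or a $\odot$-trap of $V$. A $\odot$-trap of a $\odot$-trap is again a $\odot$-trap.

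**Fact A** (memoryless determinacy of mean-payoff games [11]). *For a subgame $U$ and weights $f:U\to\mathbb R$, exactly one of the following holds.*

1. *Player $\Box$ has a memoryless strategy in $U$ under which every cycle in $U$ has weight at most $0$.*
2. *There are a $\Box$-trap $X$ of $U$ and a memoryless strategy of Player $\Diamond$ in $X$ under which every cycle in $X$ has positive weight.*

In the second case, $X$ can be taken to be the set of states of positive value, with Player $\Diamond$ maximizing.

**Fact B** (separation). *The convex hull of a nonempty finite set $Q\subseteq\mathbb R^d$ contains a point $\le0$ iff for every $\lambda\ge0$ some $q\in Q$ satisfies $\langle\lambda,q\rangle\le0$.*

## 3 The Variance-Stability Objectives

Section 3.1 characterizes the winning states and derives the upper bounds. Section 3.2 proves the matching lower bound for fixed dimension.

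### 3.1 Solving Games with Variance-Stability Objectives

Fix a game and an objective $\Phi=(\varrho,b,c)$, and let $M=\{m\in[0,R]^k : m\ge b\}$.

**Definition 1.** An *anchor* is a vector $m\in\mathbb R^k$. It determines the weights
$$w_m(s)=\big(m-\varrho(s),\ (\varrho(s)-m)^2-c\big)\in\mathbb R^{2k}$$
and the objective $\mathrm{Anc}(m)$, which requires $\limsup_t\mathrm{avg}_t\,w_m\le0$.

A *refutation* of $m$ in a subgame $U$ is a triple $(X,\pi,\lambda)$ such that $X$ is a $\Box$-trap of $U$, $\pi$ is a memoryless strategy of Player $\Diamond$ in $X$, $\lambda\in\mathbb R^{2k}_{\ge0}$, and every cycle in $X$ consistent with $\pi$ has positive $\langle\lambda,w_m\rangle$-weight. If there is no refutation, $U$ is *$m$-safe*.

The objective $\mathrm{Anc}(m)$ does not require the mean payoff to equal $m$. The next lemma shows that this does no harm.

**Lemma 2.** *A run satisfying $\mathrm{Anc}(m)$ has $\mathit{mp}\ge m$ and $\mathit{va}\le c$. A run with $\mathit{va}\le c$ satisfies $\mathrm{Anc}(\mathit{mp})$. Hence $\Phi=\bigcup_{m\in M}\mathrm{Anc}(m)$.*

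*Proof.* The second statement holds by definition. For the first, let $\mu=\mathit{mp}$. Clearly $\mu\ge m$, and
$$\mathrm{avg}_t(\varrho-\mu)^2=\mathrm{avg}_t(\varrho-m)^2-(\mu-m)(2\,\mathrm{avg}_t\varrho-\mu-m).$$
The last factor has limit inferior $\mu-m$. Thus $\mathit{va}\le c-(\mu-m)^2\le c$. ∎

**Lemma 3.** *If $U$ is $m$-safe, then Player $\Box$ achieves $\mathrm{Anc}(m)$ in every state of the game restricted to $U$.*

*Proof.* Let $B$ bound the Euclidean norm of $w_m$. Divide the run into blocks, the $j$-th consisting of $j$ states. Let $\lambda_j$ be the componentwise positive part of the total $w_m$-weight of the first $j-1$ blocks. In block $j$, Player $\Box$ uses the strategy of Fact A(1) for the weights $\langle\lambda_j,w_m\rangle$. It exists because $U$ is $m$-safe.

Let $\xi_j$ be the total $w_m$-weight of block $j$. Deleting cycles from the block leaves at most $n$ states, so $\langle\lambda_j,\xi_j\rangle\le nB\|\lambda_j\|$. Also $\|\xi_j\|\le Bj$ and $\|\lambda_j\|\le Bj^2/2$. Therefore
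$$\|\lambda_{j+1}\|^2\le\|\lambda_j+\xi_j\|^2\le\|\lambda_j\|^2+(n+1)B^2j^2 .$$
So every component of the accumulated weight is at most $O(j^{3/2})$ during block $j$, while the elapsed time is $\Theta(j^2)$. ∎

The following lemma exchanges the choice of the anchor with the choice of the adversary's strategy.

**Lemma 4.** *Let $V$ be a subgame with no $m$-safe $\Diamond$-trap for any $m\in M$. Then, in the game restricted to $V$, Player $\Diamond$ can force a violation of $\Phi$ from every state.*

*Proof.* If $M$ is empty, no run satisfies $\Phi$. Otherwise we first defeat one anchor and then all of them.

*One anchor.* Fix $m\in M$ and put $V_1=V$. As long as $V_j$ is nonempty, it is a $\Diamond$-trap of $V$, so $m$ has a refutation $(X_j,\pi_j,\lambda_j)$ in $V_j$. Scale $\lambda_j$ so that its entries sum to $1$. Let $Y_j$ be the $\Diamond$-attractor of $X_j$ in $V_j$, and put $V_{j+1}=V_j\setminus Y_j$. The sets $Y_j$ partition $V$.

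Let $\pi^m$ play the attractor strategy on $Y_j\setminus X_j$ and $\pi_j$ on $X_j$. Under $\pi^m$, a move from $Y_j$ stays in $Y_j$ or enters some $Y_i$ with $i<j$. Hence the run eventually remains in one $Y_j$, and then in $X_j$.

Let $3\varepsilon_m>0$ be the least mean $\langle\lambda_j,w_m\rangle$-weight of a simple cycle in $X_j$ consistent with $\pi_j$, over all $j$. If Player $\Diamond$ follows $\pi^m$ after an arbitrary finite history, then $\liminf_t\langle\lambda_j,\mathrm{avg}_tw_m\rangle\ge3\varepsilon_m$ for some $j$. In particular, at every sufficiently late time some component of $\mathrm{avg}_tw_m$ exceeds $2\varepsilon_m$.

*All anchors.* The open sets
$$O_m=\{m' : \|w_{m'}(s)-w_m(s)\|_\infty<\varepsilon_m\text{ for all }s\},\qquad m\in M,$$
cover the compact set $M$. Choose a finite subcover $O_{m_1},\dots,O_{m_r}$. Player $\Diamond$ goes through $i=1,\dots,r$ cyclically. In phase $i$ he follows $\pi^{m_i}$ for at least one step, and until some component of $\mathrm{avg}_tw_{m_i}$ exceeds $2\varepsilon_{m_i}$. Every phase ends.

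Each $m\in M$ lies in some $O_{m_i}$. So some component of $\mathrm{avg}_tw_m$ exceeds $\varepsilon_{m_i}$ infinitely often, and $\mathrm{Anc}(m)$ fails. By Lemma 2, $\Phi$ fails. ∎

One anchor need not suffice for a given winning state. For example, if Player $\Diamond$ chooses between absorbing states with rewards $0$ and $1$, the variance is $0$, but for $c=0$ no anchor serves both runs. We therefore allow several anchors.

A *decomposition* is a possibly empty sequence $(U_1,m_1),\dots,(U_r,m_r)$ with the following properties, where $V_1=S$:

- $m_j\in M$, and $U_j$ is an $m_j$-safe $\Diamond$-trap of $V_j$;
- $V_{j+1}$ is obtained from $V_j$ by removing the $\Box$-attractor of $U_j$ in $V_j$.

The decomposition *covers* $S\setminus V_{r+1}$. It is *maximal* if it cannot be extended. Note that $r\le n$.

**Theorem 5.** *Player $\Box$ achieves $\Phi$ in every state covered by a decomposition. If the decomposition is maximal, Player $\Diamond$ can force a violation of $\Phi$ from every other state.*

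*Proof.* In the layer $V_j\setminus V_{j+1}$, Player $\Box$ attracts to $U_j$. Whenever the run enters $U_j$, she starts the strategy of Lemma 3 afresh. Every move stays in its layer or enters an earlier one. Hence the run eventually remains in one $U_j$. It then satisfies $\mathrm{Anc}(m_j)$, and so $\Phi$.

If the decomposition is maximal and $V_{r+1}\ne\emptyset$, then Lemma 4 applies to $V_{r+1}$. This set is a $\Box$-trap of $S$, so Player $\Box$ cannot leave it. ∎

**Theorem 6.** *Variance-stability objectives are solvable for finite games: one can compute the winning states and a finite description of a computable winning strategy. The variance-stability problem is*

1. *in PSPACE;*
2. *in $\Sigma_2^p$ for every fixed dimension;*
3. *in P for every fixed dimension if the rewards are unary.*

Safety is a semi-algebraic condition on the anchor, which gives decidability. The bounds for fixed dimension rest on the existence of algebraic anchors of bounded degree and polynomial size. The proof is in Appendix A.

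By the product construction of [7, Section 3.1], conjunctions of a variance-stability objective with a window-stability multi-objective are therefore solvable as well. We also obtain finite-memory strategies if some slack is allowed.

**Corollary 7.** *If $(\varrho,b,c)$ is achievable in a state, then for every rational $\varepsilon>0$ a finite-memory strategy achieves $(\varrho,b-\varepsilon,c+\varepsilon)$ there.*

*Proof.* Let $\eta>0$. In the strategy of Theorem 5, restart the strategy of Lemma 3 after a fixed, sufficiently large number of blocks. This needs finite memory, and every run satisfies $\limsup_t\mathrm{avg}_tw_{m_j}\le\eta$ for some $j$. Such a run satisfies $\mathrm{Anc}(m_j-\eta)$ with $c$ replaced by $c+\eta+2R\eta+\eta^2$. Apply Lemma 2 with $\eta$ small. ∎

### 3.2 Lower Bounds for Variance-Stability Objectives

We first make the first and second moments of the reward independent of each other. A *labelled game* has a label $(\alpha,\beta)\in\mathbb Z^k\times\mathbb Z^k$ on each edge, and may have parallel edges.

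**Lemma 8.** *Given a labelled game, one can compute in polynomial time integers $K,D,c$ and a game with rewards $\varrho$ in which each edge is replaced by a path of length $K$. On the first $K$ states of the path for an edge labelled $(\alpha,\beta)$, the average of $\varrho-D$ is $\alpha$ and the average of $(\varrho-D)^2$ is $\beta+c$. The rewards lie in $[0,2D]$, and $K,D,c$ depend only on a bound on the absolute values of the label entries.*

The proof is in Appendix B. We identify a labelled game with this realization, and use $c$ as the variance bound in every component. If $(x_t,y_t)$ is the average of the first $t$ labels, then
$$\mathrm{avg}_{Kt}\,\varrho=D+x_t,\qquad \mathrm{avg}_{Kt}(\varrho-D-m)^2-c=y_t-2mx_t+m^2. \tag{1}$$
Times between multiples of $K$ do not affect limits. So $\mathrm{Anc}(D+m)$ holds iff all accumulation points of $(x_t,y_t)$ lie in the convex set
$$W(m)=\{(x,y) : x\ge m,\ y\le 2mx-m^2\}.$$

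A *round game* is a labelled game with a *hub* state from which all states are reachable, and such that every run from the hub first returns to it after exactly $L$ edges. These $L$ edges form a *round*. Call $m\in\mathbb R^k$ *feasible* if, for all $\lambda,\lambda'\in\mathbb R^k_{\ge0}$, Player $\Box$ can force the average label $(x,y)$ of a single round to satisfy
$$\langle\lambda,m-x\rangle+\langle\lambda',y-2mx+m^2\rangle\le0. \tag{2}$$

**Lemma 9.** *In a round game, $(\varrho,0,c)$ is achievable in the hub iff some $m$ is feasible.*

*Proof.* Every subgame contains the hub. A refutation of $D+m$ in $S$ would therefore let Player $\Diamond$ force a round violating (2). So if $m$ is feasible, $S$ is $(D+m)$-safe, and Lemmas 3 and 2 apply.

Conversely, if Player $\Box$ wins, Theorem 5 gives a $(D+m)$-safe $\Diamond$-trap of $S$ for some $m$. Fact A(1), applied in this trap, shows that $m$ is feasible. ∎

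**Theorem 10.** *The variance-stability problem with binary rewards is $\Sigma_2^p$-complete in every fixed dimension $k\ge1$. Hardness holds even for $b=0$.*

*Proof.* By Theorem 6, and since components with reward zero can be added, it suffices to prove hardness for $k=1$.

*Feasibility in dimension one.* For a round game and $\tau\in\mathbb R$, let $\varphi(\tau)$ be the minimax value of $y-2\tau x$ in one round, with Player $\Box$ minimizing. For $(\lambda,\lambda')=(2(\tau-m),1)$, the left side of (2) equals $y-2\tau x+\tau^2-(\tau-m)^2$. All other pairs $(\lambda,\lambda')$ are covered by scaling and continuity. Thus $m$ is feasible iff
$$\varphi(\tau)+\tau^2\le(\tau-m)^2\quad\text{for all }\tau\ge m. \tag{3}$$
We shall encode an existential assignment in $m$ and a universal assignment in $\tau$.

*Programs.* A *program* is an acyclic game with a root and a single sink, whose edges carry affine functions $\eta\tau+\kappa$ with integer coefficients. It computes the minimax value of the sum along a path from root to sink. Programs are closed under

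- minimum and maximum, by adding a new root;
- addition, by concatenation;
- multiplication by an integer, by scaling the functions and exchanging the players if the integer is negative.

Every program yields a round game whose function $\varphi$ is the function computed. Subdivide edges so that all paths from root to sink have the same even length $L$. Replace $\eta\tau+\kappa$ by the label $(-L\eta/2,L\kappa)$, and identify the sink with the root.

*Folding.* We reduce from the $\Sigma_2^p$-complete problem [17] of deciding
$$\exists\xi_1\dots\xi_p\ \forall\zeta_1\dots\zeta_q\ \neg\psi(\xi,\zeta),$$
where $\psi$ is in 3-CNF and $p\ge1$. Put $N=p+q+1$ and $a_j=2^{N-j}$, and define
$$u_1(\tau)=\tau,\qquad u_{j+1}=|u_j|-a_j\quad(1\le j\le N).$$
Each $u_j$ has a program with $O(N)$ states, one for each of the functions $\pm u_i$ and a sink, because
$$u_{j+1}=\max(u_j,-u_j)-a_j,\qquad -u_{j+1}=\min(u_j,-u_j)+a_j .$$
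Approximating a quadratic by repeated folding is a known device [3, 23].

By induction on $j$, each pattern of strict signs of $(u_1,\dots,u_j)$ occurs within $(-2^N,2^N)$ exactly on an open interval of length $2a_j$. The function $u_{j+1}$ maps this interval isometrically onto $(-a_j,a_j)$, and these intervals tile $(-2^N,2^N)$ up to endpoints.

Put $H=a_p$, and let $A$ be the set of centres of the intervals for $j=p$. Then $|u_{p+1}(\tau)|=\mathrm{dist}(\tau,A)$ for all real $\tau$. For $|\tau|\ge2^N$, both sides equal $|\tau|-2^N+H$.

Associate $\xi_j$ with $u_j$ and $\zeta_j$ with $u_{p+1+j}$, reading a positive value as *true*. On the interval $(a-H,a+H)$ around $a\in A$, the signs give a constant assignment $\xi(a)$. Every assignment to $\xi$ arises in this way. The right half $(a,a+H)$ is the interval of a pattern of length $p+1$, so every assignment to $\zeta$ occurs within it.

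*The reduction.* Give each literal $\ell$ the function $\ell(\tau)$ of its variable, negated if the literal is negative. Put
$$\sigma(\tau)=\max\Big\{0,\ \min\big\{H-|u_{p+1}(\tau)|,\ \min_{\text{clauses }C}\ \max_{\ell\in C}\ell(\tau)\big\}\Big\}.$$
For $a\in A$, the function $\sigma$ is positive somewhere on $[a,a+H]$ iff $\psi(\xi(a),\cdot)$ is satisfiable. Indeed, $\sigma(\tau)>0$ forces $\tau<a+H$ and gives a literal of positive value in every clause. Conversely, $\sigma$ is positive at any point of $(a,a+H)$ whose strict signs give a satisfying assignment.

Take the round game for
$$\varphi=\sum_{j=1}^p\big(a_j^2-2a_j|u_j|\big)+\sigma ,$$
which can be built in polynomial time. Since $u_{j+1}^2-u_j^2=a_j^2-2a_j|u_j|$, the sum telescopes, and (3) becomes
$$\mathrm{dist}(\tau,A)^2+\sigma(\tau)\le(\tau-m)^2\quad\text{for all }\tau\ge m. \tag{4}$$

Taking $\tau=m$ forces $m\in A$. So let $m=a\in A$.

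- For $\tau\in[a,a+H]$, the inequality says exactly that $\sigma(\tau)=0$.
- For $\tau>a+H$, it always holds. This is clear if $\sigma(\tau)=0$. Otherwise $d=\mathrm{dist}(\tau,A)<H$, and since $H\ge1$ the left side is at most $d^2+H-d\le H^2$.

Hence $a$ is feasible iff $\psi(\xi(a),\cdot)$ is unsatisfiable. Lemma 9 completes the proof. ∎

## 4 The Finite-Memory Problem

We now ask for a finite-memory strategy that meets the bounds exactly. In higher dimension, the adversary can force the anchor to satisfy arbitrary polynomial equations. Finite memory forces it to be rational.

**Theorem 11.** *Let $\mathcal E$ be a finite system of polynomial equations with rational coefficients, in variables ranging over $[-1,1]$. One can compute a round game in whose hub $(\varrho,0,c)$ is*

1. *achievable iff $\mathcal E$ has a real solution;*
2. *achievable with finite memory iff $\mathcal E$ has a rational solution.*

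*The dimension is bounded in terms of the number of variables, the number of equations and the degree.*

*Proof.* *Normal form.* We may assume that every equation involves at most three variables and has the form
$$\sum_i(\alpha_iz_i+\beta_iz_i^2)=\gamma. \tag{5}$$
Indeed, a product $z=uv$ is expressed by $2s=u+v$, $2d=u-v$ and $z=s^2-d^2$. This gives a variable for every monomial. A linear combination of monomials is accumulated one term at a time, after division by the sum of the absolute values of its coefficients. The new variables lie in $[-1,1]$ and are rational polynomials in the old ones. So both kinds of solvability are preserved.

For $a\in\{1,2\}$ put $Q_a(z)=2az-z^2$. On $[-1,1]$ we have $|Q_a|\le5$, and $Q_1$ is injective. Give every variable $z_i$ two components $m_i,m_i'$ of a vector $m$, and impose $Q_1(m_i)=Q_1(m_i')$. This forces $m_i=m_i'$. In (5), substitute
$$z_i=\tfrac12\big(Q_2(m_i')-Q_1(m_i)\big),\qquad z_i^2=Q_2(m_i')-2Q_1(m_i).$$
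Renumber the components as $m_1,\dots,m_k$ and split each equation into two inequalities. We obtain an equivalent system over $m\in[-1,1]^k$ of inequalities
$$\sum_{i\in I}\gamma_i\,Q_{a_i}(m_i)\ge\gamma_0,\qquad |I|\le6,\quad \gamma_i\neq0\ \text{ for } i\in I. \tag{6}$$

*Polytopes.* The set $W(m)$ is the product of the planar sets $W(m_i)$. The point $(1,-3)$ lies in $W(z)$ iff $z\in[-1,1]$. For such $z$ and any $\theta$,
$$(a,\theta)\in W(z)\iff\theta\le Q_a(z),$$
$$\exists x\in[-1,1]:\ (x,\theta+2ax)\in W(z)\iff\theta\le-Q_a(z).$$
For the second equivalence, membership means $x\ge z$ and $\theta\le2(z-a)x-z^2$. As $z\le a$, the best choice is $x=z$.

Let $P_0$ be the single point with $(1,-3)$ in every component. For the $j$-th inequality (6), define a polytope $P_j$ using parameters $\theta_i\in[-5,5]$ and $x_i\in[-1,1]$ for $i\in I$, subject to $\sum_i|\gamma_i|\theta_i\ge\gamma_0$. Component $i$ of the corresponding point of $P_j$ is

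- $(a_i,\theta_i)$ if $i\in I$ and $\gamma_i>0$;
- $(x_i,\theta_i+2a_ix_i)$ if $i\in I$ and $\gamma_i<0$;
- $(1,-3)$ if $i\notin I$.

By the equivalences above, $W(m)$ meets all of $P_0,P_1,\ldots$ iff $m\in[-1,1]^k$ and $m$ satisfies all inequalities (6). If some $P_j$ is empty, we output a fixed negative instance. Otherwise each $P_j$ is the convex hull of boundedly many rational *generators*, the images of the vertices of its parameter polytope.

The scaling $(x,y)\mapsto(\kappa x,\kappa^2y)$ by a positive integer $\kappa$ maps $W(m)$ onto $W(\kappa m)$ and preserves rationality. We use it to make the generators integral, and suppress it from the notation.

*The game.* In the hub, Player $\Diamond$ chooses $j$ along an edge labelled $0$. Player $\Box$ then chooses a generator $g$ of $P_j$ and returns to the hub along an edge labelled $2g$. The average label of the round is $g$. By Fact B, $m$ is feasible iff $W(m)$ meets every $P_j$. Lemma 9 gives statement 1.

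*A rational solution gives finite memory.* Let $m$ be feasible and rational. A solvable system of rational linear inequalities has a rational solution. So for each $j$ there is a finite list of generators of $P_j$, with repetitions, whose average lies in $W(m)$. Player $\Box$ keeps one cyclic pointer per list and answers $j$ with the next entry of list $j$. The accumulated $w_{D+m}$-weight is then bounded above, so she wins by Lemma 2.

*Finite memory gives a rational solution.* Fix a finite-memory winning strategy and form its product with the game. This is a finite graph in which only Player $\Diamond$ has choices. Take a reachable bottom strongly connected component. Let $P$ be the convex hull of the average labels of its simple cycles, and put $m_i=\min\{x_i:(x,y)\in P\}$. The vector $m$ is rational.

Let Player $\Diamond$ visit these simple cycles in rotation, repeating each for so long that the preceding history becomes negligible. Then all accumulation points of $(x_t,y_t)$ lie in $P$, and they include all vertices of $P$. This run has mean payoff $D+m$. It is winning, so it satisfies $\mathrm{Anc}(D+m)$ by Lemma 2. Hence $P\subseteq W(m)$.

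If Player $\Diamond$ instead always chooses $j$ inside the component, he closes a cycle whose average label lies in $P\cap P_j$. Thus $W(m)$ meets every $P_j$, and $m$ gives a rational solution. ∎

**Corollary 12.** *In unbounded dimension the variance-stability problem is $\exists\mathbb R$-hard, even if $b=0$ and the rewards are bounded by an absolute constant.*

*Proof.* Solvability over $[\frac12,2]$ of systems of equations $x=1$, $x+y=z$ and $xy=1$ is $\exists\mathbb R$-complete [1]. Rescale the variables affinely to $[-1,1]$. Only finitely many shapes of equation occur. So the construction above takes polynomial time, and its label entries come from a fixed finite set. Lemma 8 then bounds the rewards. ∎

The undecidability of Hilbert's tenth problem over $\mathbb Q$ was announced in [14]. Bhargava and Burungale [4] prove the stronger statement that $\mathbb Z$ is *Diophantine over $\mathbb Q$*, that is, a projection of the set of rational solutions of a finite system of polynomial equations. Both works are preprints. Only the second sentence of the next theorem depends on [4].

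**Theorem 13.** *The existence of a rational zero of an integer polynomial many-one reduces to the existence of a finite-memory strategy achieving a variance-stability objective with $b=0$. Consequently, by [4], the latter problem is undecidable in some fixed dimension.*

*Proof.* We confine the variables to $[-1,1]$ by a version of R. Robinson's Pell-equation trick (see [16]). Given $F(z)$ of degree $d$, let $F^h(z,z_0)=z_0^dF(z/z_0)$, and consider the system
$$F^h(z,z_0)=0,\qquad z_0^2+2v^2=1 .$$
A rational solution has $z_0\ne0$, since $\sqrt2$ is irrational. It therefore gives the rational zero $z/z_0$ of $F$.

Conversely, let $r$ be a rational zero of $F$. For rational $h$, the point
$$(z_0,v)=\Big(\frac{1-2h^2}{1+2h^2},\ \frac{2h}{1+2h^2}\Big)$$
satisfies the second equation. Choosing $h$ near $1/\sqrt2$ makes $|z_0|$ so small that all entries of $z=z_0r$ lie in $[-1,1]$. Theorem 11 now gives the reduction.

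Every recursively enumerable set of integers is Diophantine over $\mathbb Z$ [12], hence over $\mathbb Q$ by [4]. Summing squares gives a single polynomial $F(a,z)$ such that the existence of a rational zero of $F(a,\cdot)$ is undecidable for inputs $a\in\mathbb N$. These polynomials have bounded degree and a bounded number of variables. So the resulting games have bounded dimension, and can be padded to a common one. ∎

## 5 The Sample-Variance Problem

Define the *long-run sample variance* of a run by
$$\mathit{sv}=\limsup_{t\to\infty}\big(\mathrm{avg}_t\,\varrho^2-(\mathrm{avg}_t\,\varrho)^2\big).$$
It equals $\mathit{va}$ whenever $\mathrm{avg}_t\varrho$ converges. An adversary can prevent convergence, however, and the two notions then behave very differently.

**Theorem 14.** *It is undecidable whether Player $\Box$ can achieve $\mathit{mp}\ge b$ and $\mathit{sv}\le c$ in a given state of a game. This holds in dimension five, with rewards bounded by an absolute constant.*

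Player $\Box$ simulates a two-counter machine, storing the counters in accumulated rewards. In terms of labels, the variance bound asks asymptotically for $y_t\le x_t^2$. During the simulation, one component has $x_t=-1$, and its bound is harmless. To challenge a zero test, Player $\Diamond$ drives this $x_t$ through $0$, where the bound reveals whether the tested counter is zero. The full proof is in Appendix C.

# Technical Appendix

## A Proofs for Section 3.1

We prove Theorem 6, using two standard results.

- **(R1)** The first-order theory of the reals has effective quantifier elimination, and one can compute an algebraic point in any nonempty set definable with rational coefficients [2]. Sentences with a fixed number of quantifier alternations are decidable in PSPACE [15].
- **(R2)** Fix the number of variables and the degree. Given finitely many rational polynomials, cylindrical algebraic decomposition computes in polynomial time a set of sample points that meets every connected component of every set defined by prescribing their signs. Each point is represented in a real number field of bounded degree [10, 2].

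**Solvability and statement 1.** All cycles of a graph have positive $f$-weight iff there is a potential $h$ with $f(s)+h(s')>h(s)$ on every edge $(s,s')$. Hence $m$ has a refutation in $U$ iff there are a nonempty $X\subseteq U$, a vector $\lambda\ge0$ and a function $h:U\to\mathbb R$ with the following property. For every $s\in X$, the condition
$$s'\in X\quad\text{and}\quad\langle\lambda,w_m(s)\rangle+h(s')>h(s)$$
holds for all successors $s'\in U$ if $s\in S_\Box$, and for some successor $s'\in U$ if $s\in S_\Diamond$.

Encoding $X$ by $0/1$ variables, this is an existential formula of polynomial size. So nonemptiness of
$$Z_U=\{m\in M : U\text{ is }m\text{-safe}\}$$
is an $\exists\forall$ sentence of polynomial size. By enumerating the candidates $U$ and applying (R1), we compute the sets of a maximal decomposition in polynomial space. Theorem 5 gives statement 1.

By (R1) we can also compute algebraic anchors for this decomposition. They describe the strategy of Theorem 5. That strategy is computable, since the memoryless strategies needed in Lemma 3 can be found by enumeration.

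**Small anchors.** From now on $k$ is fixed. The *profile* of a cycle is the average of $(\varrho,\varrho^2)$ over it. The profiles of simple cycles belong to
$$\Gamma=\big\{v/\ell : 1\le\ell\le n,\ v\in\{0,\dots,nR^2\}^{2k}\big\}.$$
A cycle with profile $(x,y)$ has mean $w_m$-weight
$$L_m(x,y)=(m-x,\ y-2mx+m^2-c),$$
which is affine in $(x,y)$. For $X$ and $\pi$ as in Definition 1, let $P_{X,\pi}$ be the convex hull of the profiles of the simple cycles in $X$ consistent with $\pi$. By Fact B, $U$ is $m$-safe iff each $P_{X,\pi}$ contains a point where $L_m\le0$. These polytopes are compact, so $Z_U$ is closed.

By Carathéodory's theorem, safety is determined by the truth values of the statements
$$\text{“the convex hull of }g_0,\dots,g_{2k}\text{ contains a point where }L_m\le0\text{”},\qquad g_i\in\Gamma.$$
All of them are instances of one formula in $(m,c,g_0,\dots,g_{2k})$ that depends only on $k$. Eliminate its quantifiers once. Substitute $c$ and all tuples from $\Gamma$ into the resulting polynomials, and add the linear polynomials defining $M$. This gives a finite family $\mathcal P$ of polynomials in $m$, each of degree at most some $d=d(k)$ and of polynomial bit size. Membership in every $Z_U$ depends only on the signs of $\mathcal P$.

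*Claim. If $Z_U\neq\emptyset$, then $Z_U$ contains a connected component of the common zero set of at most $\binom{d+k}{k}$ members of $\mathcal P$.*

Choose $m\in Z_U$ for which the set $\mathcal Q\subseteq\mathcal P$ of polynomials vanishing at $m$ is maximal under inclusion. Let $C$ be the component of the zero set of $\mathcal Q$ that contains $m$. Let $C_0\subseteq C$ consist of the points where $\mathcal P$ has the same signs as at $m$. Then $C_0\subseteq Z_U$, and $C_0$ is open in $C$.

A limit point of $C_0$ lies in $Z_U$, because $Z_U$ is closed. By maximality no further polynomial vanishes there, so by continuity it lies in $C_0$. Thus $C_0$ is also closed, and $C_0=C$. Finally, replacing $\mathcal Q$ by a subset that is a basis of its linear span leaves the zero set unchanged. Such a basis has at most $\binom{d+k}{k}$ elements. This proves the claim.

A nondeterministic polynomial-time machine can guess these polynomials, apply (R2) to them, and choose a sample point. If $Z_U\ne\emptyset$, some choice gives a point of $Z_U$.

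**Small refutations.** Suppose $(X,\pi,\lambda)$ refutes $m$. Then the polyhedron
$$\{\lambda\ge0 : \langle\lambda,L_m(g)\rangle\ge1\text{ for all vertices }g\text{ of }P_{X,\pi}\}$$
is nonempty and has a vertex. So we may take $\lambda$ to be *basic*: nonnegative, and the unique solution of $2k$ equations of the forms $\lambda_i=0$ and $\langle\lambda,L_m(g)\rangle=1$ with $g\in\Gamma$.

Given a sample point $m$ and these equations, $\lambda$ is computed by boundedly many operations in the number field of $m$. Positivity of all cycles is then checked in polynomial time by a shortest-path computation.

**Statement 2.** Guess a candidate decomposition whose anchors are sample points obtained as above. Check the trap conditions, that the anchors lie in $M$, and that the given state is covered. Then check universally that no $m_j$ has a refutation in $U_j$ with a basic $\lambda$. This is a $\Sigma_2^p$ computation, and it is correct by Theorem 5.

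**Statement 3.** With unary rewards, $\Gamma$ and $\mathcal P$ have polynomial size. Applying (R2) to all of $\mathcal P$ gives polynomially many anchors, which include a point of each nonempty $Z_U$. It remains to find, for such an anchor $m\in M$ and a subgame $V$, an $m$-safe $\Diamond$-trap of $V$ if one exists.

Run the construction of $V_1,V_2,\ldots$ from the first half of Lemma 4. If $m$ has no refutation in some $V_j$, that set is the required trap. If $V$ is exhausted, then $\pi^m$ defeats $\mathrm{Anc}(m)$ from every state of $V$, so by Lemma 3 there is no such trap.

To search for a refutation, enumerate the polynomially many basic $\lambda$. For each of them put
$$T=\{g\in\Gamma:\langle\lambda,L_m(g)\rangle>0\}.$$
Consider the linear system, in the $2k+1$ coefficients of an affine function $f$, that requires $f\ge1$ on $T$ and $f\le0$ on $\Gamma\setminus T$. It is feasible. It has a vertex because $\Gamma$ affinely spans $\mathbb R^{2k}$. By Cramer's rule, a positive multiple of a vertex has integer coefficients of absolute value at most $(2k+1)!\,(nR^2)^{2k+1}$.

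For this $f$, the integer weights $f(\varrho(s),\varrho(s)^2)$ are polynomially bounded. They make exactly the same simple cycles positive as $\langle\lambda,w_m\rangle$ does. The pseudo-polynomial algorithm of [24] therefore decides the alternative of Fact A, and finds $X$, in polynomial time. ∎

## B Proofs for Section 3.2

*Proof of Lemma 8.* Let the integer $B\ge1$ bound the absolute values of the label entries. Let $J$ be the least positive integer with $J\ge3\log_2((2J+2)B)+3$, so that $J=O(1+\log B)$. Put
$$K=2J+2,\qquad D=KB,\qquad c=KB^2+B .$$

We treat each edge and each component separately. For the entries $(\alpha,\beta)$, the integer
$$T=\tfrac K2\,(\beta+c-K\alpha^2)$$
lies in $[0,K^2B^2]$. Its base-four expansion has at most $\log_2(KB)+1$ digits, each at most $3$. Since powers of four are squares, this expansion gives $T=e_1^2+\dots+e_J^2$ with integers $0\le e_i\le KB$.

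Give the first $K$ states of the path the rewards
$$D,\quad D+K\alpha,\quad D+e_1,\ D-e_1,\ \dots,\ D+e_J,\ D-e_J .$$
The first of these states is the source of the edge, whose reward $D$ does not depend on the edge. The sum of $\varrho-D$ is $K\alpha$, and the sum of $(\varrho-D)^2$ is $K^2\alpha^2+2T=K(\beta+c)$. ∎

## C Proofs for Section 5

*Proof of Theorem 14.* Consider a deterministic machine with two counters $c_1,c_2$, initially zero. Its instructions are increments, conditionals ("if $c_j=0$ then jump, else decrement $c_j$ and jump"), and *halt*. Halting is undecidable [13]. We construct a labelled game that Player $\Box$ wins iff the machine does not halt.

**The objective.** Edges change five integer *registers* $r_1,r_2,u,v,p$, all initially zero, by at most $1$ each. Put $z=r_1+r_2+u+v$. Writing $\Delta$ for the change along an edge, its label is
$$\alpha=(\Delta r_1,\Delta r_2,\Delta u,\Delta v,\ 2\Delta p-1),\qquad\beta=(0,0,0,0,\Delta z).$$
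Apply Lemma 8, and put $b=D+(0,0,0,0,-1)$. The labels are bounded by a constant, and hence so are the rewards.

By (1), the sample variance after $t$ labelled edges is $c+y_t-x_t^2$. Its bound holds automatically in the first four components. The objective is therefore the conjunction of

- **(a)** $\liminf_t r/t\ge0$ for each of the five registers $r$;
- **(b)** $\limsup_t\big(z/t-(2p/t-1)^2\big)\le0$.

**The game.** A *loop* of a player is a state of that player with the indicated self-loops and one exit edge. Only self-loops change registers.

- The initial state *load* is a $\Diamond$-loop incrementing $u$. Its exit leads to the first instruction.
- For $r\in\{r_1,r_2,u,v\}$, a state *test*$(r)$ lets Player $\Diamond$ either continue or *challenge*.
- A challenge passes through three loops and returns to *load*. The $\Box$-loop *clean* can decrement any one of $r_1,r_2,u,v$ other than $r$. The $\Diamond$-loop *sweep* increments $p$. The $\Box$-loop *restore* decrements $p$.
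- A change of $c_j$ by $\pm1$ consists of four states in sequence: a $\Box$-loop with $(\Delta u,\Delta v,\Delta r_j)=(-1,1,\pm1)$; *test*$(u)$; a $\Box$-loop with $(\Delta u,\Delta v)=(1,-1)$; and *test*$(v)$.
- At a conditional, Player $\Box$ chooses between *test*$(r_j)$ followed by the zero branch, and a change by $-1$ followed by the other branch.
- The state *halt* has only a self-loop, which decrements $r_1$.

Every edge changes $z$ by at most $1$, so $z\le t$ at all times.

**The machine does not halt.** Suppose *load* is entered with all registers zero and left with $u=N\ge0$. Player $\Box$ follows the true computation and takes each simulation loop exactly $N$ times. Between instructions we then have $r_j=Nc_j$, $u=N$ and $v=0$, and every tested register is zero. After a challenge she cleans the other registers to zero, and later restores $p$ to zero. So *load* is again entered with all registers zero.

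Registers are never negative, which gives (a). At every moment either $p=0$ or $z=0$. In both cases the expression in (b) is at most $0$. So Player $\Box$ wins.

**The machine halts after $T\ge1$ steps.** A *trial* lasts from an entry into *load* until the next return to it through a challenge. For a trial starting at time $t_0$, put $e=t_0+1$ and $N=20(T+1)e$. At its start all registers have absolute value less than $e$. A *fault* occurs when one of $r_1,r_2,u,v$ falls below $-2e$ during the trial. Player $\Diamond$ plays as follows.

- He takes the self-loop at *load* $N$ times.
- He challenges at *test*$(r)$ iff $r>7e$ or a fault has occurred.
- He leaves *sweep* at once if a fault has occurred, and otherwise as soon as $2p=t$.

We claim that, until a fault or a challenge occurs, the completed instructions follow the true computation, and that after $i$ of them
$$|r_j-Nc_j|\le(1+16i)e .$$

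During the simulation, $u+v$ is constant and lies in $[N-2e,N+2e]$. Between instructions $-2e\le v\le7e$, so $N-9e\le u\le N+4e$. Passing *test*$(u)$ requires $-2e\le u\le7e$. Hence the first loop of a counter change is taken between $N-16e$ and $N+6e$ times. This adds at most $16e$ to the error.

It remains to exclude wrong branches. If Player $\Box$ chooses the zero branch while $c_j\ge1$, then $r_j\ge N-(1+16T)e>7e$, and she is challenged. If she decrements while $c_j=0$, then passing *test*$(u)$ would require
$$r_j\le(1+16T)e-(N-16e)<-2e,$$
which is a fault. This proves the claim.

Up to the first fault, each simulation loop is taken at most $2N$ times. So a fault, a challenge or *halt* occurs by time $O(TN)$, with an absolute implied constant. After a challenge without a fault, all registers are $O(TN)$. Hence *clean* is also left, or produces a fault, by time $O(TN)$.

Suppose *clean* is left without a fault. The tested register exceeds $7e$ and the other three are at least $-2e$, so $z>e$. On entering *sweep*, we have $|p|<e$ and $t\ge N$. The integer $2p-t$ is therefore negative, with absolute value $O(TN)$. It grows by $1$ in each step of *sweep*, so it reaches $0$ at a time $t=O(TN)$. At that moment the expression in (b) exceeds $e/t$.

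Since $N=20(T+1)e$, there is an $\varepsilon>0$, depending only on $T$, with the following property. Every finite trial contains a time $t$ at which some register is at most $-\varepsilon t$ or the expression in (b) is at least $\varepsilon$. If there are infinitely many trials, then (a) or (b) fails.

Finally, suppose some trial never ends. Player $\Diamond$ always leaves his loops. After a fault he challenges at the next test, and every instruction except *halt* contains a test. So the run stays forever in a $\Box$-loop or in *halt*. Every step there decrements a register that this state never increments, and (a) fails. Thus Player $\Diamond$ wins in all cases. ∎
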